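# A Majority Rule for Causal Discovery by Heteroscedasticity When Instruments Interact with Hidden Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heteroscedasticity can identify a causal directed acyclic graph (DAG) under hidden confounding without any valid instrument. The standard argument requires that the instruments leave the covariances between structural errors unchanged. This can fail when the heteroscedasticity comes from gene–environment interaction and the environment is also a confounder. We allow each of $p$ traits to interact with arbitrarily many hidden confounders through $r$ unknown linear scores of $q$ instruments. Let $N=r+\lceil r(r+1)/(q-2r-1)\rceil$. If $q\ge 2r+2$ and $p\ge 2N+3$, we prove that every linear DAG and all its causal effects are identified from third moments, for generic error parameters. If $q\le 2r+1$ or $p\le 2N-1$, identification generically fails, and in Gaussian examples the full distribution does not help. The required number of instruments is thus determined exactly and does not grow with the network. We also give an explicit leaf criterion and an estimator that recovers the DAG consistently, with asymptotically normal effects.

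## 1 Introduction

Learning a causal network from observational data is difficult when unmeasured variables affect several of its nodes. Genetic variants are natural instruments for this purpose, but pleiotropy often invalidates them. Heteroscedasticity offers a remedy: a variant that changes the variance of a trait carries causal information even if it shifts the mean of every trait.

This remedy has its own exclusion restriction. The variant may change the variances of the structural errors, but not their covariances. The usual explanation for a variance effect, however, is that the variant interacts with an unmeasured exposure such as diet. If that exposure also affects a second trait, the variant changes a covariance. This paper determines how much of such interaction can be tolerated.

### 1.1 Related work

Rigobon (2003) and Lewbel (2012) developed identification by heteroscedasticity. Milunovich (2026) gives a recent unified treatment, and Kolesár and Plagborg-Møller (2024) study its sensitivity to linearity. Tchetgen Tchetgen et al. (2021) brought the idea to Mendelian randomization, and Ye et al. (2024) allowed many weak instruments.

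The closest work is Zou, Li and Lin (2026). They identify a DAG on $p$ traits from $q\ge p$ invalid instruments that are uncorrelated with all products of distinct errors. Under the analogous restriction, the joint diagonalization argument of Rothenhäusler et al. (2015) shows that two generic instruments suffice.

Other approaches fix the error correlations (Klein and Vella, 2010) or observe the interacting exposure (Spiller et al., 2019). Xu et al. (2026) recover confounded linear models whenever several domains identify the underlying noise variables. Montagna (2026) identifies nonlinear graphs from three environments in the absence of confounding. Majority rules appear in Kang et al. (2016) and, for DAGs, in Chen et al. (2024). Those rules require more than half of the instruments to be valid.

### 1.2 Contributions

First, we identify the DAG when every instrument may affect every mean, variance and covariance. We restrict only the number $r$ of unknown scores through which each trait interacts with the confounders. For example, with one score per trait, five instruments generically identify any network on seven or more traits.

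Second, we prove a converse. The condition $q\ge 2r+2$ is exact, and the threshold in $p$ is determined up to three values for every $q$ and $r$. The condition is a majority rule about dimensions: no individual instrument needs to be free of interaction.

Third, we give explicit identification procedures in two special cases and a root-$n$ estimator in the general case.

### 1.3 Organization

Section 2 sets out the model, Section 3 treats identification, and Section 4 treats estimation. Section 5 discusses limitations. All proofs are in the Supplement.

We write $e_j$ for the $j$th coordinate vector. An *array* is a family $C=(c_{jk})_{j,k\le p}$ of vectors $c_{jk}=c_{kj}\in\mathbb R^q$. A $p\times p$ matrix $A$ acts on arrays by $(A\cdot C)_{jk}=\sum_{i,l}A_{ji}A_{kl}c_{il}$. A property is *generic* if it holds outside the zero set of a nonzero polynomial, and hence almost everywhere.

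## 2 Causal graphical model

Let $Y\in\mathbb R^p$, $p\ge2$, be the traits and $X\in\mathbb R^q$ the instruments. Consider
$$
Y=V^TY+f(X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X)=0. \tag{1}
$$
The edge set $\mathcal E=\{(i,j):V_{ij}\neq0\}$ is acyclic, and the direct effects $f$ are unrestricted. With $A=(I-V^T)^{-1}$, the observable residual is $Z=Y-\mathbb E(Y\mid X)=A\varepsilon$. All expectations below are assumed to exist.

We represent confounding and interaction by
$$
\varepsilon_j=h_j(\Lambda_j^TX,\,U)+\xi_j. \tag{2}
$$
The confounder $U$ is independent of $X$ and has arbitrary dimension and law. The functions $h_j$ and matrices $\Lambda_j\in\mathbb R^{q\times r}$ are unknown, and $\mathbb E\,h_j(t,U)=0$ for all $t$. The noise satisfies $\mathbb E(\xi_j\mid X,U,\xi_{-j})=0$, and its variance may depend on $X$ in any way. Zou et al. (2026) treat $r=0$. We take $1\le r\le q$.

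For an $\mathbb R^q$-valued function $\tilde X$ of $X$, define
$$
c_{jk}=\operatorname{cov}(\tilde X,\varepsilon_j\varepsilon_k),\qquad \zeta_{jk}=\operatorname{cov}(\tilde X,Z_jZ_k).
$$
Then $\zeta=A\cdot C$. When $\tilde X=X$, the array $\zeta$ is the statistic used by Zou et al.

**Example 1.** Let $X$ and $U$ be independent standard normal variables and let $Y_1\to Y_2$. Take $\varepsilon_1=(1+\delta X)U+\xi_1$ and $\varepsilon_2=U+\xi_2$, with homoscedastic noise. The usual heteroscedasticity estimand is $\zeta_{12}/\zeta_{11}=V_{12}+1/2$ for every $\delta\ne0$. Its bias does not shrink with the interaction.

## 3 Causal identification theory

### 3.1 Identification conditions and main results

We replace the restriction $c_{jk}=0$, $j\neq k$, by the following.

**Assumption 1.** There are $r$-dimensional subspaces $\mathcal S_1,\dots,\mathcal S_p$ of $\mathbb R^q$ such that
$$
c_{jk}\in\mathcal S_j+\mathcal S_k\qquad\text{for all }j\ne k. \tag{3}
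$$

**Proposition 1.** *Model (2) satisfies Assumption 1 in each of the following cases.*

1. *$X$ is elliptically distributed and $\tilde X=X$.*
2. *$X$ has a positive $C^1$ density $\rho$ and $\tilde X=\nabla\log\rho(X)$.*
3. *Each $h_j$ is affine in its first argument, and $\tilde X$ is the residual from linearly projecting $X$ on the constant and all products $X_aX_b$.*

Case 3 covers discrete genotypes. An array satisfying Assumption 1 can be written as $C=C(\theta)$, where
$$
c_{jj}=\eta_j,\qquad c_{jk}=\gamma_{jk}+\gamma_{kj},\qquad \gamma_{jk}=\Gamma_j\psi_{jk}\quad(j\ne k). \tag{4}
$$
Here $\Gamma_j\in\mathbb R^{q\times r}$ spans $\mathcal S_j$, $\psi_{jk}\in\mathbb R^r$, $\eta_j\in\mathbb R^q$, and $\theta=(\Gamma,\psi,\eta)$. Every $\theta$ is attained by a model of the form (2), as shown in Section A.5.

Let $\mathcal L(\mathcal S)$ be the linear space of arrays satisfying (3). A *representation* of $\zeta$ is an acyclic matrix $V'$ together with $r$-dimensional subspaces $\mathcal S'_j$ such that $(I-V'^T)\cdot\zeta\in\mathcal L(\mathcal S')$. Put
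$$
m=q-2r-1,\qquad N=\Bigl\lceil \frac{r(q-r)}{m}\Bigr\rceil=r+\Bigl\lceil\frac{r(r+1)}{m}\Bigr\rceil\quad(m\geq1).
$$

**Theorem 1 (Identification).** *Suppose that $q\ge2r+2$ and $p\ge2N+3$. For every acyclic $V$ and generic $\theta$, the array $\zeta=A\cdot C(\theta)$ has exactly one representation. Hence $V$, $\mathcal E$, $f$ and the subspaces $\mathcal S_j$ are identified under Assumption 1.*

The matrix $V$ is arbitrary, so sparse graphs and cancelling paths are allowed. The exceptional set of $\theta$ may depend on $V$. Competing representations may have any causal order and need not be generic.

**Theorem 2 (Converse).** *Suppose that $q\le2r+1$, or that $q\ge 2r+2$ and $p\le2N-1$. For every acyclic $V$ and generic $\theta$, a continuum of matrices $V'$ occur in representations of $\zeta$.*

*Moreover, let $\tilde X=X$ be bounded, with mean zero and identity covariance. There is a conditionally Gaussian model (1)–(2) with parameters $(V,\theta)$ whose joint law of $(X,Y)$ is shared by such models with a continuum of different $V'$.*

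Up to the three undecided values $p=2N,2N+1,2N+2$, the boundary of the identifiable region is the hyperbola
$$
(p-2r-1)(q-2r-1)=2r(r+1).
$$

| $r$ | $q$ | Not identified | Identified |
|---|---|---|---|
| 1 | $\le3$ | all $p$ | never |
| 1 | $4$ | $p\le5$ | $p\ge9$ |
| 1 | $\ge5$ | $p\le3$ | $p\ge7$ |
| 2 | $6$ | $p\le15$ | $p\ge19$ |
| 2 | $\ge11$ | $p\le5$ | $p\ge9$ |

Additional traits help because each new trait gives another view of the same subspaces $\mathcal S_j$. In particular, the result has no bivariate analogue.

The number $r$ need not be known. It is the smallest dimension admitting a representation, since smaller subspaces could be enlarged in many ways, contradicting Theorem 1.

Traits may also have different numbers of scores. Say that a parameter or representation has *type* $\mathbf r=(r_1,\dots,r_p)\in\{1,\dots,r\}^p$ if trait $j$ has $r_j$ scores. The number of interaction parameters is then
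$$
\kappa(\mathbf r)=\sum_j r_j(p+q-1-r_j).
$$

**Theorem 3 (Unequal numbers of scores).** *Suppose that $q\ge2r+2$ and $p\ge2N+3$. For every acyclic $V$ and generic $\theta$ of type $\mathbf r$, the true representation is the only one whose type $\mathbf r'$ satisfies $\kappa(\mathbf r')\le\kappa(\mathbf r)$.*

Since $\kappa$ is increasing in each $r_j$, Theorem 1 is the case $\mathbf r=(r,\dots,r)$.

### 3.2 Identification of causal order and effects

The matrix slices of $\zeta$ are no longer jointly diagonalizable. We instead study the set of all arrays compatible with a given order. Let $\mathcal T(\theta)$ be the image of the differential of $(L,\theta)\mapsto L\cdot C(\theta)$ at $(I,\theta)$, with $L$ ranging over lower triangular matrices. This tangent space determines the structural coordinates.

**Proposition 2.** *Suppose that $q\ge2r+2$ and $p\ge2N+3$, and let $\theta$ be generic of any type. Let $x\ne0$ and $v\ne0$. If the array $\bigl((v_jb_k+v_kb_j)x\bigr)_{jk}$ lies in $\mathcal T(\theta)$ for every vector $b$, then $v$ is a multiple of some $e_j$ and $x\in\mathcal S_j$.*

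A second representation with the same order supplies tangent vectors of exactly this form, so Proposition 2 identifies the effects given the order. A rescaling argument then excludes incorrect orders for every $V$.

Proving uniqueness through tangent spaces follows Chiantini and Ciliberto (2002) and Chiantini and Ottaviani (2012). Two other devices come from rigidity theory: assigning each edge's equations to one endpoint (Whiteley, 1988), and passing from local to global uniqueness by deleting a vertex (Tanigawa, 2015).

### 3.3 Two explicit procedures

With many instruments, the leaf-removal strategy of Zou et al. (2026) can be recovered by changing their criterion. Call a set $T$ of traits *ancestral* if it contains the parents of its members. Let $\mathcal R_T$ be the space of matrices $(\lambda^T\zeta_{jk})_{j,k\in T}$, $\lambda\in\mathbb R^q$.

**Proposition 3.** *Let $q\ge p(r+1)$, fix an acyclic $V$, and let $\theta$ be generic. Let $T$ be ancestral with $|T|\ge2r+2$.*

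1. *A node $k\in T$ has no child in $T$ if and only if*
$$
\zeta_{kk}\notin\operatorname{span}\{\zeta_{ij}:i,j\in T,\ (i,j)\ne(k,k)\}.
$$
2. *For such $k$ and $j\in T\setminus\{k\}$, let $a$ be $(A_{ij})_{i\in T}$ with its $k$th entry replaced by zero. Then $A_{kj}$ is the unique $\delta$ such that $aa^T+\delta(ae_k^T+e_ka^T)\in\mathcal R_T$.*

Part 1 removes leaves until $2r+1$ traits remain. Part 2 then computes the column of $A$ for each removed trait, one entry at a time. Both steps use only linear algebra.

Genericity in Theorem 1 requires $\eta_j\notin\mathcal S_j$, so some heteroscedasticity must be free of confounding. If all of it comes from linear interactions, a separate argument applies.

**Proposition 4.** *Suppose that the monomials of degree at most two in $X$ are linearly independent. Consider the models with $\varepsilon_j=G_j+X^T\Lambda_jH_j$, where $(G,H)$ is centered and independent of $X$, the vector $H=(H_1,\dots,H_p)$ has nonsingular covariance, and no column space of a $\Lambda_j$ contains that of another. Within this class, $V$ is identified.*

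This covers the error structure in Example 1 of Zou et al. (2026), now with effect modifiers that may be correlated with each other and with the confounders.

## 4 Estimation methodology

Let $\hat\zeta$ be an estimator from $n$ observations such that $\sqrt n(\hat\zeta-\zeta)$ has a centered normal limit. If $f$ is affine, $\tilde X=X$ has nonsingular covariance and sixth moments are finite, sample covariances with least squares residuals have this property.

**Algorithm 1.**

1. For each order $\sigma$, let $d_\sigma$ be the infimum of the Euclidean norm $\|\hat\zeta-(I-V'^T)^{-1}\cdot C(\theta')\|$ over $\theta'$ and matrices $V'$ compatible with $\sigma$. Let $\hat V_\sigma$ be a minimizing matrix, or zero if none exists.
2. Choose $\hat\sigma$ to minimize $d_\sigma$. Set $\hat{\mathcal E}=\{(i,j):|(\hat V_{\hat\sigma})_{ij}|>n^{-1/2}\log n\}$.
3. Let $\tilde\sigma$ be the lexicographically first order compatible with $\hat{\mathcal E}$. Return $\hat{\mathcal E}$ and $\hat V=\hat V_{\tilde\sigma}$.

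**Theorem 4 (Consistent discovery and asymptotic normality).** *Under the conditions of Theorem 1, for every acyclic $V$ and generic $\theta$, we have $\mathbb P(\hat{\mathcal E}=\mathcal E)\to1$, and $\sqrt n(\hat V-V)$ has a centered normal limit.*

No compactness of the parameter space is assumed.

## 5 Discussion

Heteroscedasticity can identify a causal network even when the instruments interact with the confounders. The no-interaction restriction is replaced by the sharp condition $q\ge2r+2$, together with enough traits.

Some limitations remain. Genericity cannot simply be dropped: if $C$ is diagonal and $j$ precedes $k$, replacing $\varepsilon_k$ by $\varepsilon_k+\delta\varepsilon_j$ gives another representation with $r=1$. Three values of $p$ are undecided. Algorithm 1 is a nonconvex search over all orders, and we give no efficient algorithm near the threshold or finite-sample analysis. Finally, the causal effects themselves are linear and constant across individuals.

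## References

Chen, L., Li, C., Shen, X. and Pan, W. (2024). Discovery and inference of a causal network with hidden confounding. *J. Amer. Statist. Assoc.* 119.

Chiantini, L. and Ciliberto, C. (2002). Weakly defective varieties. *Trans. Amer. Math. Soc.* 354.

Chiantini, L. and Ottaviani, G. (2012). On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.* 33.

Harris, J. (1992). *Algebraic Geometry: A First Course*. Springer.

Humphreys, J. E. (1975). *Linear Algebraic Groups*. Springer.

Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *J. Amer. Statist. Assoc.* 111.

Klein, R. and Vella, F. (2010). Estimating a class of triangular simultaneous equations models without exclusion restrictions. *J. Econometrics* 154.

Kolesár, M. and Plagborg-Møller, M. (2024). Dynamic causal effects in a nonlinear world: the good, the bad, and the ugly. arXiv:2411.10415.

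Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *J. Bus. Econom. Statist.* 30.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86.

Milunovich, G. (2026). Identification through heteroskedasticity in one lemma. arXiv:2610.41361.

Montagna, F. (2026). On the identifiability of causal graphs with the invariance principle. *ICLR*. arXiv:2510.13583.

Rigobon, R. (2003). Identification through heteroskedasticity. *Rev. Econ. Statist.* 85.

Rothenhäusler, D., Heinze, C., Peters, J. and Meinshausen, N. (2015). backShift: learning causal cyclic graphs from unknown shift interventions. *NeurIPS*.

Shimizu, S., Hoyer, P. O., Hyvärinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *J. Mach. Learn. Res.* 7.

Spiller, W., Slichter, D., Bowden, J. and Davey Smith, G. (2019). Detecting and correcting for bias in Mendelian randomization analyses using gene-by-environment interactions. *Int. J. Epidemiol.* 48.

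Tanigawa, S. (2015). Sufficient conditions for the global rigidity of graphs. *J. Combin. Theory Ser. B* 113.

Tchetgen Tchetgen, E., Sun, B. and Walter, S. (2021). The GENIUS approach to robust Mendelian randomization inference. *Statist. Sci.* 36.

Whiteley, W. (1988). The union of matroids and the rigidity of frameworks. *SIAM J. Discrete Math.* 1.

Xu, D., Hyvärinen, A. and Magliacane, S. (2026). Causal discovery for linear models with latent confounding via multi-domain identifiable representation learning. arXiv:2610.28134.

Ye, T., Liu, Z., Sun, B. and Tchetgen Tchetgen, E. (2024). GENIUS-MAWII: for robust Mendelian randomization with many weak invalid instruments. *J. R. Stat. Soc. Ser. B* 86.

Zou, J., Li, W. and Lin, W. (2026). Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219.

# Supplement

## A Proofs for Section 3

The algebraic arguments are over $\mathbb C$. A property that is generic for complex parameters is also generic for real ones. We use four standard facts (Harris, 1992; Humphreys, 1975).

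- **(F1)** A matrix depending rationally on parameters attains its maximal rank generically.
- **(F2)** A set defined from polynomial equations by Boolean operations and quantifiers is constructible. A constructible subset of an irreducible variety either lies in a proper subvariety or contains a nonempty Zariski-open set.
- **(F3)** A polynomial map sends a generic point to a smooth point of the Zariski closure of its image, and its differential there maps onto the tangent space.
- **(F4)** Let $\mathbb B$ be the group of invertible lower triangular matrices. Every invertible matrix equals $LPR$ with $L,R\in\mathbb B$ and $P$ a permutation matrix.

### A.1 Preliminary lemmas

Let $\theta$ have type $\mathbf r$ and write $\mathcal L=\mathcal L(\mathcal S)$. Varying $\eta$ and $\psi$ generates $\mathcal L$. Differentiating in $L$ and $\Gamma$ shows that $\mathcal T(\theta)/\mathcal L$ is the image of $\Phi_0+\Phi_1$, where for $j<k$, modulo $\mathcal S_j+\mathcal S_k$,
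$$
\begin{aligned}
\Phi_0(D,\phi)_{jk}&=D_{kj}\eta_j+\phi_j\psi_{jk}+\phi_k\psi_{kj},\\
\Phi_1(D,\phi)_{jk}&=\sum_{i\ne j,k}(D_{ki}\gamma_{ij}+D_{ji}\gamma_{ik}).
\end{aligned} \tag{5}
$$
Here $D$ is strictly lower triangular and $\phi_j:\mathbb C^{r_j}\to\mathbb C^q/\mathcal S_j$ is the variation of $\Gamma_j$. Diagonal variations of $L$ contribute only to $\mathcal L$.

Put $\theta_t=(\Gamma,t\psi,\eta)$. For $t\neq0$, rescaling $\phi$ shows that $\mathcal T(\theta_t)/\mathcal L$ is the image of $\Phi_0+t\Phi_1$.

In Sections A.1, A.3 and A.4 we assume $q\ge2r+2$. We restrict there to the open set on which every $\mathcal S_j+\mathcal S_k+\mathbb C\eta_j+\mathbb C\eta_k$, $j\neq k$, has dimension $r_j+r_k+2$. The quotient spaces below then have constant dimensions, so (F1) applies in local bases.

**Lemma 1.** *Let $0\ne\eta\in\mathbb C^d$, and let $\psi_1,\dots,\psi_K\in\mathbb C^s$ be such that any $s$ of them are linearly independent. Let $\mathcal K_k\subset\mathbb C^d$ have codimension $m_k\ge1$. Each index $k$ is either free, meaning that $\mathcal K_k$ is unrestricted, or tied, meaning that $\mathcal K_k$ must contain $\eta$. Suppose that $\sum_k m_k\ge sd$.*

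*For a generic choice of the subspaces, every linear map $\phi:\mathbb C^s\to\mathbb C^d$ with $\phi\psi_k\in\mathcal K_k$ for all $k$ equals $\eta\alpha$, where $\alpha$ is a linear form vanishing at $\psi_k$ for every free $k$.*

*Proof.* Consider maps $\phi$ whose image is not contained in $\mathbb C\eta$. Let $J$ consist of the free $k$ with $\phi\psi_k=0$ and the tied $k$ with $\phi\psi_k\in\mathbb C\eta$. Then $|J|<s$.

Each $k\in J$ imposes $d$ linear conditions on $\phi$ if free and $d-1$ if tied. This is at least $m_k$, and the conditions are independent. Up to scale, the maps with a given $J$ therefore form a set of dimension at most $sd-1-\sum_{k\in J}m_k$.

For a fixed such map, the requirements for $k\notin J$ have codimension $\sum_{k\notin J}m_k$ in the product of Grassmannians. The tuples of subspaces admitting such a map thus have codimension at least $\sum_km_k-sd+1\ge1$. So generically $\phi=\eta\alpha$. Finally, a generic free subspace does not contain $\eta$. ∎

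Call $\alpha=(\alpha_1,\dots,\alpha_r)$ *admissible* if each $\alpha_i$ is a linear form on $\mathbb C^{r_i}$ with $\alpha_i(\psi_{ik})=0$ for all $k<i$. Define $u(\alpha)=(D,\phi)$ by
$$
\phi_i=\eta_i\alpha_i,\qquad D_{ki}=-\alpha_i(\psi_{ik})\qquad(i\le r,\ k>i),
$$
with all other components zero. By (5), $\Phi_0u(\alpha)=0$ and $\Phi_1u(\alpha)=-\Psi(\alpha)$, where
$$
\Psi(\alpha)_{jk}=\sum_{i\le r,\ i\ne j,k}\{\alpha_i(\psi_{ik})\gamma_{ij}+\alpha_i(\psi_{ij})\gamma_{ik}\}. \tag{6}
$$

**Lemma 2.** *If $p\ge2N+2$, then for generic $\theta$:*

*(a) $\ker\Phi_0=\{u(\alpha):\alpha\text{ admissible}\}$;*

*(b) an admissible $\alpha$ with $\Psi(\alpha)\in\operatorname{im}\Phi_0$ is zero.*

*Proof.* Where the vectors $\psi_{ik}$, $k<i\le r$, are in general position, the admissible $\alpha$ form a space of constant dimension. There (a) and (b) say that $\Phi_0$ and $(\Phi_0,\Psi)$ have the largest possible ranks. By (F1), one example suffices.

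With indices taken modulo $p$, let
$$
O_j=\begin{cases}\{j-1,\dots,j-N\},&j\le p-N+1,\\ \{j-2,\dots,j-N-1\},&j\ge p-N+2.\end{cases}
$$
We never have both $k\in O_j$ and $j\in O_k$. The two backward distances would sum to $p\ge2N+2$, so both would equal $N+1$. This is impossible for two of the last $N-1$ nodes.

Set $\psi_{jk}=0$ for $k\notin O_j$, and take the remaining parameters generic. For consecutive nodes among the last $N$, both $\psi_{k-1,k}$ and $\psi_{k,k-1}$ then vanish.

(a) Suppose $\Phi_0(D,\phi)=0$. For $k\in O_j$,
$$
\phi_j\psi_{jk}\in(\mathcal S_j+\mathcal S_k+\mathbb C\eta_{\min(j,k)})/\mathcal S_j.
$$
Apply Lemma 1 in $\mathbb C^q/\mathcal S_j$ with $\eta=\eta_j$. Indices $k<j$ are free and indices $k>j$ are tied. The codimensions sum to at least $Nm\ge r(q-r)\ge r_j(q-r_j)$.

Thus $\phi_j=\eta_j\alpha_j$, with $\alpha_j(\psi_{jk})=0$ for $k<j$. For $j>r$, the set $O_j$ contains at least $r$ earlier nodes, so $\alpha_j=0$. Equation (5) now determines $D$ and gives $(D,\phi)=u(\alpha)$.

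(b) If $\Psi(\alpha)\in\operatorname{im}\Phi_0$, then
$$
\Psi(\alpha)_{k-1,k}\in\mathcal S_{k-1}+\mathcal S_k+\mathbb C\eta_{k-1}\qquad(p-N+2\le k\le p). \tag{7}
$$
Each subspace on the right has codimension at least $m$. By (F1) again, it suffices to show that (7) forces $\alpha=0$ for one choice of the vectors $\psi_{ik}$ with $i\le r$, $k>i$ and $k\in O_i$.

Assign $i\le r$ to group $g=\lfloor(i-1)/m\rfloor$, so that each group has at most $m$ members. Give group $g$ the nodes
$$
k_s=p-g(r+1)-s,\qquad 0\le s\le r.
$$
Different groups receive disjoint sets of nodes. Since $g(r+1)<N-r$ and $O_i\supset\{p-N+i,\dots,p\}$, the nodes $k_0,\dots,k_{r-i+1}$ lie in $O_i$.

Choose nonzero vectors $\psi_{ik_1},\dots,\psi_{ik_{r-i+1}}$ that span $\mathbb C^{r_i}$ together with $\psi_{i1},\dots,\psi_{i,i-1}$. Put $\psi_{ik_0}=\psi_{ik_1}$, and set every other $\psi_{ik}$ with $k>i$ to zero.

On the pair $\{k_s,k_{s-1}\}$, only members $i$ of group $g$ with $s\le r-i+1$ contribute to (6). Their vectors $\gamma_{ik_{s-1}}$ are independent modulo the subspace in (7), because there are at most $m$ of them and the $\Gamma_i$ are generic. For $s=1$ this gives $2\alpha_i(\psi_{ik_1})=0$. Induction on $s$ gives $\alpha_i(\psi_{ik_s})=0$ for all $s\le r-i+1$. Hence $\alpha=0$. ∎

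Split the domain of $\Phi_0$ into its kernel and a complement, and rescale the kernel by $1/t$. As $t\to0$, the map $\Phi_0+t\Phi_1$ converges to $\Phi_1$ on the kernel and $\Phi_0$ on the complement. By Lemma 2 this limit is injective. So $\Phi_0+t\Phi_1$ is injective for small $t\neq0$, and in the Grassmannian
$$
\mathcal T(\theta_t)\longrightarrow\mathcal T_0,\qquad \mathcal T_0/\mathcal L=\operatorname{im}\Phi_0\oplus\operatorname{im}\Psi. \tag{8}
$$
Since $\dim\mathcal L=pq+(p-1)\sum_jr_j$, we also obtain, for generic $\theta$,
$$
\dim\mathcal T(\theta)=pq+\binom p2+\kappa(\mathbf r). \tag{9}
$$

### A.2 Proof of Proposition 1

For $j\ne k$, the function $g(X)=\mathbb E(\varepsilon_j\varepsilon_k\mid X)=\mathbb E(h_jh_k\mid X)$ depends only on $\Lambda^TX$, where $\Lambda=(\Lambda_j,\Lambda_k)$. Also $c_{jk}=\operatorname{cov}(\tilde X,g(X))$.

In case 1, $\mathbb E(X-\mathbb EX\mid\Lambda^TX)$ lies in the column space of $\operatorname{var}(X)\Lambda$. This is the linearity property of elliptical laws used by Li (1991). Take $\mathcal S_j$ to contain the columns of $\operatorname{var}(X)\Lambda_j$.

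In case 2, let $\Lambda^Tb=0$. The function $g$ is constant on lines parallel to $b$, and $b^T\nabla\rho$ integrates to zero along almost every such line. So $b^Tc_{jk}=0$. Take $\mathcal S_j$ to contain the columns of $\Lambda_j$.

In case 3, $g$ is a polynomial of degree at most two whose linear coefficient lies in the column space of $\Lambda$. Its other terms are uncorrelated with $\tilde X$. Take $\mathcal S_j$ to contain the columns of $\operatorname{var}(\tilde X)\Lambda_j$. ∎

### A.3 Proof of Proposition 2

For $z=(z_1,\dots,z_p)\in(\mathbb C^q)^p$ and $b\in\mathbb C^p$, write $z\odot b=(b_kz_j+b_jz_k)_{jk}$. For a space $\mathcal T$ of arrays, define
$$
\mathcal Z(\mathcal T)=\{z:z\odot e_l\in\mathcal T\text{ for all }l>r\}.
$$
Fix a generic $\theta$ and put $d_0=\sum_jr_j+r+1$.

*Step 1: $\dim\mathcal Z(\mathcal T_0)\le d_0$.* Let $z\in\mathcal Z(\mathcal T_0)$ and $l>r$. By (8),
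$$
z\odot e_l\equiv\Phi_0(D,\phi)+\Psi(\alpha)\pmod{\mathcal L}
$$
for some $D,\phi,\alpha$ depending on $l$. The left side vanishes on pairs not containing $l$. Apply Lemma 2 to the remaining $p-1\ge2N+2$ nodes. It gives $\alpha=0$, shows that $\phi_j$ has image in $\mathbb C\eta_j$ for $j\le r$, and gives $\phi_j=0$ for all other $j\ne l$. The pairs containing $l$ now yield
$$
z_j-\phi_l\psi_{lj}\in\mathcal S_j+\mathcal S_l+\mathbb C\eta_{\min(j,l)}\qquad(l>r,\ j\ne l). \tag{10}
$$

Regard (10) as one linear system in $z$ and $(\phi_l)_{l>r}$. By (F1), it suffices to bound its solution space when $\psi_{lj}=0$ unless $j\in\{l-1,\dots,l-N\}$ modulo $p$, with all other parameters generic.

For a given $j$, at least $p-1-N-r\ge N-r+2$ indices $l>r$, $l\neq j$, have $\psi_{lj}=0$. Each confines $z_j$ to a subspace of codimension at least $m+r-r_j$. Since $(N-r)m\ge r+1$, these codimensions sum to at least $q-r_j$. Lemma 1 with $s=1$ gives $z_j\in\mathcal S_j+\mathbb C\eta_j$. For $j\ge r+2$, the free index $l=j-1$ is available, so $z_j\in\mathcal S_j$.

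Every $z_j$ now drops out of (10). Lemma 1 then gives $\phi_l=0$, because each $l>r$ has at least $r$ free indices. The solution space therefore has dimension at most $d_0$.

*Step 2: the space $\mathcal Z(\mathcal T(\theta_t))$.* This space contains $\mathcal S_1\times\dots\times\mathcal S_p$. It also contains the $i$th row of $C(\theta_t)$ for $i\le r+1$, as one sees by varying $L$ in the directions $e_le_i^T$, $l\ge i$. Hence it contains every $z$ of the form
$$
z_k=s_k+\beta_k\eta_k+t\sum_{i\ne k}\beta_i\gamma_{ik},\qquad s_k\in\mathcal S_k,\quad \beta_i=0\text{ for }i>r+1. \tag{11}
$$
For small $t$ these form a space of dimension $d_0$. By (8), Step 1 and upper semicontinuity of kernel dimension, they are all of $\mathcal Z(\mathcal T(\theta_t))$ for small $t\ne0$.

*Step 3: elements of rank one.* Let $x$ and $v$ satisfy the hypothesis of the proposition at $\theta_t$. Then $z=(v_kx)_k$ has the form (11).

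Suppose $\beta\ne0$. Rescale so that $\beta_j=1=\max_i|\beta_i|$, and put $\beta^*=\max_{k\ne j}|\beta_k|$. We have $z_j=s_j+\tilde\eta$ with $\tilde\eta=\eta_j+O(t)$. For small $t$, it follows that $z_j\ne0$ and every $z_k$ lies in $\mathcal S_j+\mathbb C\tilde\eta$.

For $k\ne j$, choose a linear form that vanishes on $\mathcal S_j+\mathcal S_k+\mathbb C\tilde\eta$ and equals one at $\eta_k$. Its norm can be bounded uniformly in $\beta$ and small $t$. Applying it to (11), and using $\gamma_{jk}\in\mathcal S_j$, gives $|\beta_k|\le K|t|\beta^*$ with $K$ depending only on $\theta$. Thus $\beta^*=0$ for small $t$.

Now $z_j=s_j+\eta_j$ lies outside $\mathcal S_j+\mathcal S_k$, whereas $z_k=s_k+t\gamma_{jk}$ is a nonzero element of that space. They cannot be parallel. Therefore $\beta=0$ and $v_kx\in\mathcal S_k$ for all $k$. Distinct subspaces $\mathcal S_k$ meet only at zero, so the conclusion holds at $\theta_t$.

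By (F2), the parameters for which the conclusion holds form a constructible set. It contains $\theta_t$ for generic $\theta$ and all small $t\ne0$. A polynomial vanishing on it must vanish at $\theta_t$ for all $t$, including $t=1$, and so is zero. The conclusion is therefore generic. ∎

### A.4 Proof of Theorems 1 and 3

There are finitely many competing orders and types. Fix an order and a type $\mathbf r'$ with $\kappa(\mathbf r')\le\kappa(\mathbf r)$. Relabel the traits so that this order is $1,\dots,p$. A competing matrix $A'=(I-V'^T)^{-1}$ then lies in $\mathbb B$. The true $A$ has unit diagonal but need not be triangular.

Let $\mathcal C_{\mathbf r}$ be the set of arrays $C(\theta)$ of type $\mathbf r$. It is invariant under invertible diagonal matrices. Let $\mathcal M$ be the Zariski closure of $\mathbb B\cdot\mathcal C_{\mathbf r'}$. This variety is irreducible and $\mathbb B$-invariant.

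*Step 1: uniqueness on an open subset of $\mathcal M$.* By (F2), (F3) and invariance, there is a nonempty $\mathbb B$-invariant Zariski-open set $\mathcal O\subset\mathcal M$ with the following property. Each $\zeta\in\mathcal O$ is a smooth point of the form $L\cdot C(\theta^*)$, its tangent space is $L\cdot\mathcal T(\theta^*)$, and Proposition 2 holds at $\theta^*$.

Suppose such a point satisfies
$$
\zeta\in A^\circ\cdot\mathcal L(\mathcal S^\circ)\subset\mathcal M, \tag{12}
$$
where $A^\circ$ is invertible with unit diagonal and every $\mathcal S_j^\circ$ is nonzero. A linear space inside $\mathcal M$ and passing through $\zeta$ lies in the tangent space at $\zeta$. Hence
$$
L^{-1}A^\circ\cdot\mathcal L(\mathcal S^\circ)\subset\mathcal T(\theta^*).
$$
The hypothesis of Proposition 2 therefore holds for $v=L^{-1}A^\circ e_j$ and every nonzero $x\in\mathcal S_j^\circ$. So there is a permutation $\pi$ such that $A^\circ e_j$ is proportional to $Le_{\pi(j)}$ and $\mathcal S_j^\circ\subset\mathcal S^*_{\pi(j)}$.

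As in Shimizu et al. (2006), triangularity removes the permutation. Indeed, $A^\circ_{jj}\ne0$ implies $\pi(j)\le j$ for all $j$, so $\pi$ is the identity. Thus $A^\circ$ is $L$ with its columns scaled to have unit diagonal.

*Step 2: the true array is generically outside $\mathcal M$ or inside $\mathcal O$.* If $A\cdot\mathcal C_{\mathbf r}\not\subset\mathcal M$, then $A\cdot C(\theta)\notin\mathcal M$ for generic $\theta$, and no competitor of this order and type exists.

Suppose instead that $A\cdot\mathcal C_{\mathbf r}\subset\mathcal M$. Write $A=L_0PR$ by (F4). Put $\Delta_t=\operatorname{diag}(t,t^2,\dots,t^p)$ and $R_t=\Delta_tR\Delta_t^{-1}$. As $t\to0$, $R_t$ tends to an invertible diagonal matrix. For $t\ne0$, invariance under diagonal matrices gives
$$
\mathbb BPR_t\cdot\mathcal C_{\mathbf r}=\mathbb BA\cdot\mathcal C_{\mathbf r}.
$$
At $t=0$ the left side is $\mathbb B\cdot\mathcal C_{P\mathbf r}$. By (9), its dimension is $pq+\binom p2+\kappa(\mathbf r)\ge\dim\mathcal M$.

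The generic rank of $(L,\theta)\mapsto LPR_t\cdot C(\theta)$ is lower semicontinuous in $t$. So $\mathbb BA\cdot\mathcal C_{\mathbf r}$ also has dimension at least $\dim\mathcal M$. It is therefore dense in $\mathcal M$ and meets $\mathcal O$. Since $\mathcal O$ is open and invariant, $\zeta=A\cdot C(\theta)\in\mathcal O$ for generic $\theta$.

*Step 3: conclusion.* In the second case, both the true representation and any competitor satisfy (12). Step 1 gives $A'=A$ and $\mathcal S_j\subset\mathcal S_j^*=\mathcal S'_j$. Since $\kappa$ is strictly increasing in each coordinate and $\kappa(\mathbf r')\le\kappa(\mathbf r)$, these inclusions are equalities. Finally, $f(X)=(I-V^T)\mathbb E(Y\mid X)$. ∎

### A.5 Proof of Theorem 2

Order the traits so that $A$ is lower triangular. We first show that $\Phi_0+\Phi_1$ generically has a kernel vector with $D\ne0$. It suffices to show that the map
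$$
\phi\longmapsto(\phi_j\psi_{jk}+\phi_k\psi_{kj}\bmod \mathcal S_j+\mathcal S_k)_{j<k} \tag{13}
$$
has cokernel of dimension less than $\binom p2$. If $q\le2r$, its target is generically zero.

Otherwise $m\ge0$. Orient the complete graph so that all out-degrees satisfy $N_j\le\lfloor p/2\rfloor$, for instance by following shortest arcs around a circle. The hypothesis gives $N_jm<r(q-r)$. Set $\psi_{jk}=0$ unless the edge points from $j$ to $k$. Then (13) splits into $p$ blocks. Block $j$ has domain dimension $r(q-r)$ and target dimension $N_j(m+1)$.

Each block generically has maximal rank. If its target is at least as large as its domain, use Lemma 1 with all indices free. If not, append free constraints until the dimensions agree. The enlarged map is bijective by Lemma 1, so the original block is surjective.

The cokernel of block $j$ thus has dimension $\max\{0,N_j(m+1)-r(q-r)\}$. This is less than $N_j$ when $N_j\ge1$, and zero when $N_j=0$. Since $\sum_jN_j=\binom p2$, the claim follows from (F1).

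For generic real $\theta$, the map $(L,\theta')\mapsto L\cdot C(\theta')$, restricted to unit lower triangular $L$, has constant rank near $(A,\theta)$. Its fiber is locally a real manifold with a tangent vector along which $L$ changes. This gives a curve $(A_s,\theta_s)$ through $(A,\theta)$ with constant $\zeta$ and distinct matrices $A_s$.

To realize $\theta$ by a model, let $U$ consist of $G\sim\mathcal N(0,\Sigma)$ and independent standard normal variables $H_{jk}$, $j\ne k$. Put
$$
h_j=G_j+\sum_{k\ne j}\{(\gamma_{jk}^TX)H_{jk}+H_{kj}\}.
$$
Given $X$, let the $\xi_j$ be independent centered normal variables, independent of $U$, with variances $\tau+\eta_j^TX-\sum_{k\ne j}(\gamma_{jk}^TX)^2$. These are bounded away from zero for large $\tau$. This is a model (2), and
$$
\varepsilon\mid X\sim\mathcal N\bigl(0,\ \Omega+(c_{jk}^TX)_{jk}\bigr),\qquad\Omega=\Sigma+(\tau+p-1)I.
$$
In particular, $\operatorname{cov}(X,\varepsilon_j\varepsilon_k)=c_{jk}$.

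Take $\Sigma=I$ and put $T_s=A_s^{-1}A$. Repeat the construction with $\theta_s$, direct effects $T_sf$, and
$$
\Sigma_s=T_s\Omega T_s^T-(\tau+p-1)I.
$$
For small $s$, the matrix $\Sigma_s$ is positive definite and the noise variances remain positive. The Gaussian law of $Y$ given $X$ does not depend on $s$. ∎

### A.6 Proof of Proposition 3

Since $T$ is ancestral, $\mathcal R_T=A_{TT}\mathcal Q(\theta)A_{TT}^T$, where
$$
\mathcal Q(\theta)=\{(\lambda^Tc_{jk})_{j,k\in T}:\lambda\in\mathbb R^q\}.
$$
Generically the vectors $\eta_j$ and the columns of all the $\Gamma_j$ are linearly independent. So $\mathcal Q(\theta)$ contains every diagonal matrix. Its dimension is at most $|T|(r+1)<|T|(|T|+1)/2$.

A fixed symmetric matrix either lies in $\mathcal Q(\theta)$ generically or lies outside it generically. Matrices of the first kind form a proper linear subspace containing the diagonal matrices. By symmetry of (4), this subspace is invariant under rescaling and permuting coordinates. If it contained a nondiagonal matrix, it would contain every $e_ie_j^T+e_je_i^T$, a contradiction. Thus every fixed nondiagonal matrix generically lies outside $\mathcal Q(\theta)$.

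By duality, the condition in part 1 says that $e_ke_k^T\in\mathcal R_T$. Equivalently, $vv^T\in\mathcal Q(\theta)$ for $v=A_{TT}^{-1}e_k$. This matrix is diagonal exactly when $k$ has no child in $T$.

For part 2, both $e_ke_k^T$ and $(a+A_{kj}e_k)(a+A_{kj}e_k)^T$ lie in $\mathcal R_T$, so $\delta=A_{kj}$ is a solution. A second solution would put the nondiagonal matrix $e_je_k^T+e_ke_j^T-2A_{kj}e_ke_k^T$ in $\mathcal Q(\theta)$. ∎

### A.7 Proof of Proposition 4

The matrix $\operatorname{var}(Y\mid X=x)$ is a polynomial of degree at most two in $x$. Its quadratic part $Q(x)$ is therefore identified, and
$$
b^TQ(x)b=\operatorname{var}\Bigl\{\sum_j(A^Tb)_j\,x^T\Lambda_jH_j\Bigr\}.
$$
Since $\operatorname{var}(H)$ is nonsingular, $\ker Q(x)$ is spanned by the rows $j$ of $A^{-1}$ for which $\Lambda_j^Tx=0$. For a generic $x\in\ker\Lambda_j^T$, only row $j$ qualifies.

The one-dimensional kernels of $Q$ are thus exactly the lines spanned by the rows of $I-V^T$. Acyclicity and the unit diagonal remove the permutation and scaling, as in Section A.4. ∎

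## B Proof for Section 4

### B.1 Proof of Theorem 4

Let $\mathcal M_\sigma$ and $\mathcal O_\sigma$ be the sets of Section A.4 for the order $\sigma$ and type $(r,\dots,r)$. If $\sigma$ is incompatible with $V$, Steps 1 and 2 there show that generically $\zeta\notin\mathcal M_\sigma$. This set is closed, so $d_\sigma$ is bounded away from zero with probability tending to one. For compatible orders, $d_\sigma\le\|\hat\zeta-\zeta\|\to0$ in probability. Hence $\hat\sigma$ is compatible with $V$ with probability tending to one.

Fix a compatible order. Generically $\zeta\in\mathcal O_\sigma$, and the real points of $\mathcal M_\sigma$ near $\zeta$ form an analytic manifold. The real parametrization by unit triangular matrices and $\theta'$ is a submersion onto this manifold at $(A,\theta)$, so it has a local analytic section.

Every nearby point of the manifold therefore has a representation whose coefficient matrix depends analytically on the point. By Step 1 of Section A.4, there is no other coefficient matrix with this order. Nearest-point projection onto the manifold is also analytic near $\zeta$. Consequently, for $\hat\zeta$ near $\zeta$, the minimum is attained and $\hat V_\sigma=g_\sigma(\hat\zeta)$ for an analytic function with $g_\sigma(\zeta)=V$.

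The delta method gives a centered normal limit for $\sqrt n(\hat V_\sigma-V)$. There are finitely many orders, so $\hat V_{\hat\sigma}-V=O_p(n^{-1/2})$, and thresholding recovers $\mathcal E$ with probability tending to one. On that event $\tilde\sigma$ is a fixed compatible order, which gives the normal limit for $\hat V$. ∎
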